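# Thinning or Round Robin: The Minimum Age of Information in Random Access with Large Multipacket Reception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that share a random access channel can take turns, which avoids collisions but delivers packets that have aged in a buffer. They can instead send packets of large age-gain upon arrival (thinning), which delivers fresh packets but causes collisions. We show that no protocol does appreciably better than these two when the receiver can decode many packets at once. In our model, $M$ sources have independent Bernoulli arrivals with arbitrary rates, up to $K$ simultaneous packets are decoded, and a larger collision reveals only that it occurred. For every sufficiently large $K$, as $M\to\infty$, we determine the minimum average age over all decentralized policies up to a relative error $O(\ln K/K)$. The converse allows unlimited memory, shared randomness, signaling by collisions, and broadcast of all decoded packets. The matching policy polls the fast sources, thins the slow ones, and needs only acknowledgments. For identical sources, the better scheme changes when the sum arrival rate is about $2K\sqrt{K/\ln K}$. When that rate is at least $2K$, we obtain the gap to centralized scheduling within a factor $1+O(\sqrt{\ln K/K})$. The main tool is an inequality stating that a transmission cannot be both fresh and predictable.

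## I. Introduction

Networks that serve monitoring and control are judged by how current the receiver's information is. Age of information (AoI), the time since the newest received packet was generated, is the usual measure [2], [3]. When a scheduler sees every buffer, AoI under random arrivals is well understood through max-weight and index policies [4], [5]. In a large sensor network, however, a source sees only its own arrivals and the channel feedback.

Two decentralized designs stand out. Chen, Gatsis, Hassani and Saeedi Bidokhti [1] introduced *age-based thinning*, in which a source contends only when its packet would reduce the age by more than a threshold. For frequent arrivals and an access technology of throughput $C$, they obtained the normalized age $1/(2C)$. Jiang et al. [6] studied *round robin*. They proved it optimal among renewal schedules that ignore the arrivals, and optimal to first order when the arrival rates stay fixed as $M$ grows. Later work analyzes threshold ALOHA [7], age-gain-dependent access [8], reservation [9], and rules that converge to a collision-free schedule [10].

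Much less is known about converses. The bounds of [11] concern access without feedback. The bounds of [1], [6] count arrivals or deliveries. Inserting the infinite-population capacity bound $0.568$ [12] in such a count gives the value $0.88$ in [1], but this value does not apply to sources that can take turns: round robin approaches $1/2$. A converse for all policies must therefore quantify what is lost by taking turns. It must also cover every mixture of polling, contention and signaling. The difficulty is greatest when the time between arrivals is comparable to a round robin cycle, a regime singled out in [5].

We give such a converse for the multipacket reception channel [13], [14], on which any $K$ or fewer simultaneous packets are decoded. Let $C$ be the throughput of slotted ALOHA on this channel divided by $K$, and put $\varepsilon=1/C-1$. For large $K$, $\varepsilon\sim\sqrt{\ln K/K}$. We prove the following.

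- For large $K$, every $M$, and arbitrary arrival rates, the age of every decentralized policy is at least $1-O(\varepsilon^2)$ times an explicit expression, less two slots (Theorem 1).
- For every $K$, a policy that assigns each source either to thinning or to round robin attains this expression as $M\to\infty$ (Theorem 2). Unequal arrival rates were left open in [1].
- For identical sources and large $K$, we find the leading term of the price of decentralization at every normalized load $\eta=M\theta/K\ge2$ (Theorem 3 and Corollary 1).

Table I summarizes the symmetric case. The converse is a large-$K$ result whose constants we do not evaluate. It does not determine the optimum on the collision channel, $K=1$.

**Table I.** Identical sources, $M\to\infty$, age divided by $M/K$, load $\eta\ge1$.

| Policy or bound | Idea | Normalized age |
|---|---|---|
| Centralized optimum | Schedule packets of large age-gain | $\frac12+\frac1{2\eta^2}$ |
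| Thinning | Fresh, unpredictable transmissions | $J_{\rm th}=\frac1{2C}+\frac C{2\eta^2}$ |
| Round robin | Predictable, stale transmissions | $J_{\rm RR}=\frac12+\frac1\eta$ |
| Any decentralized policy, large $K$ | Freshness requires unpredictability | $\ge\min\{J_{\rm th},J_{\rm RR}\}-O(\varepsilon\min\{\varepsilon,1/\eta\})$ |

The proof borrows three ideas: Molle's genie [15], which keeps the sources conditionally independent; Whittle's pricing of channel use [16]; and the solution of the fully observed single-source problem in [5]. The new ingredients are Lemma 1, which trades freshness against a measure of unpredictability, and Lemma 3, which prices the same measure on the channel.

Section II sets up the model, and Section III develops the converse. Section IV gives the centralized benchmark. Section V presents the matching policy and the symmetric case, and Section VI lists open questions. Longer proofs appear in the appendices.

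## II. System Model and Notation

There are $M$ sources, and time is slotted. At the start of slot $k\ge1$, source $i$ generates a packet with probability $\theta_i\in(0,1)$, independently over sources and slots. Every source has a packet generated and delivered in slot $0$. The *source's age* $w_i(k)$ is $k$ minus the generation slot of its newest packet.

Let $X_i(k)\in\{0,1\}$ indicate that source $i$ transmits in slot $k$. If $\sum_iX_i(k)\le K$, all transmissions are decoded. Otherwise there is a *collision*, and none is decoded. A transmission carries the sender's newest packet, even if that packet was delivered before. The *destination's age* satisfies $h_i(1)=1$ and

$$
h_i(k+1)=\begin{cases}w_i(k)+1,&\text{if source $i$ is decoded in slot $k$},\\ h_i(k)+1,&\text{otherwise.}\end{cases}
$$

After a collision, the sources learn only that it occurred. After any other slot, they learn who transmitted and what each transmission contained, which may include the sender's entire history. Weaker feedback, such as the collision feedback of [1], is a special case. Feedback that reports the size of a collision is excluded; it is known to change the problem [17].

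In a *decentralized policy* $\pi$, $X_i(k)$ is a function of the arrivals of source $i$ up to slot $k$, the earlier feedback, and private and shared random seeds independent of the arrivals. The functions may depend on $i$, $k$ and all system parameters. Define

$$
\Delta^\pi=\limsup_{n\to\infty}\frac1{nM}\sum_{k=1}^n\sum_{i=1}^M\mathbb E[h_i(k)],\qquad \Delta^*=\inf_\pi\Delta^\pi .
$$

The optimal normalized average AoI is $J^*=K\Delta^*/M$.

### A. Notation

We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The letter $c$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. The throughput of optimized slotted ALOHA [13] and the derived quantities are

$$
G=\max_{\mu>0}\ \mu\Pr(\mathrm{Poisson}(\mu)\le K-1),\qquad C=\frac GK,\qquad \varepsilon=\frac1C-1 .
$$

Our results are expressed through

$$
V(u,s)=\min\Big\{\sqrt{u^2+(1+\varepsilon)s^2},\ u+s\Big\}, \tag{1}
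$$

$$
\Delta^\circ=\max_{s\ge0}\Big\{\frac1M\sum_{i=1}^MV(1/\theta_i,s)-\frac{Ks^2}{2M}\Big\}. \tag{2}
$$

Here $\lambda=s^2/2$ is a price for one of the $K$ places in a slot. The two terms of (1) are the age plus the payment per slot of a source with mean interarrival time $u$, under thinning and under round robin respectively.

The function $V$ is homogeneous of degree one, nondecreasing and 1-Lipschitz in $u$, and at least $\max\{u,s\}$. Hence

$$
\Delta^\circ\ge\max\Big\{\frac1M\sum_i\frac1{\theta_i},\ \frac M{2K}\Big\},\qquad V(u,ts)\ge tV(u,s)\quad(0\le t\le1). \tag{3}
$$

Let $s$ attain (2), and let $\bar V$ be the average in (2). Comparing $s$ with $ts$ and letting $t\uparrow1$ gives $\bar V\ge Ks^2/M$. Therefore

$$
s\le\bar V\le2\Delta^\circ,\qquad \frac{Ks^2}{2M}\le\Delta^\circ . \tag{4}
$$

## III. Lower Bound

**Theorem 1.** *There are absolute constants $c$ and $K_0$ such that, for all $K\ge K_0$, all $M$, and all $\theta_1,\dots,\theta_M\in(0,1)$,*

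$$
\Delta^*\ge\Big(1-\frac{c\ln K}K\Big)\Delta^\circ-2 .
$$

We measure how unpredictable each source is to the others. We then show that fresh deliveries require unpredictability, and that unpredictability consumes channel capacity.

Throughout this section, fix a horizon $n$ and the values of all random seeds. The bounds will not depend on those values, so they can be averaged over them.

### A. A Genie-Aided System

Generate the arrivals of source $i$ from a Poisson process $\Pi_i$ with mean spacing

$$
u_i=-1/\ln(1-\theta_i)\in[1/\theta_i-1,\ 1/\theta_i].
$$

Slot $k$ has an arrival exactly when $\Pi_i$ has a point in $(k-1,k]$. Let $\tilde w_i(t)$ be the time since the last point, with a point placed at $0$. Let $\tilde h_i(t)$ start at $0$, grow at unit rate, and drop to $\tilde w_i(k)$ at each integer $k$ at which source $i$ is decoded. Rounding a generation time up changes it by less than one, so

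$$
\int_0^n\tilde h_i(t)\,dt\le\sum_{k=1}^nh_i(k)+\frac n2 . \tag{5}
$$

In slot $k$, a genie inspects sources $1,2,\dots$ in order and announces their values $X_i(k)$. It stops after the $(K+1)$st transmitter or after source $M$. Whenever it announces $X_i(k)=1$, it also announces $\Pi_i\cap(0,k]$, and we call that transmission *revealed*. The announcements determine the feedback. Let $\mathcal G_k$ be the $\sigma$-field of the announcements made before slot $k$.

Given the earlier announcements, each announcement is a function of a single, known $\Pi_i$. Conditioning independent variables on a function of one of them leaves them independent. By induction, $\Pi_1,\dots,\Pi_M$ are independent given $\mathcal G_k$. The $X_i(k)$ are thus conditionally independent, with means

$$
p_i(k)=\Pr(X_i(k)=1\mid\mathcal G_k).
$$

Let $I_i(k)=1\{\sum_{j<i}X_j(k)\le K\}$ indicate that source $i$ is inspected.

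**Definition 1.** Put $\psi(p)=-(1-p)\ln(1-p)$, with $\psi(1)=0$. The *unpredictability* of source $i$ is

$$
U_i=\sum_{k=1}^nI_i(k)\,\psi(p_i(k)).
$$

A scheduled transmission has $p=1$ and contributes nothing. If all the $p_i(k)$ are small, then $\psi(p)\approx p$, and each revealed transmission contributes about one unit on average.

A decoded transmission is *useful* if the source has had an arrival since it was last decoded. Up to slot $n$, let $N_i$ count the useful transmissions of source $i$, $N_i^0$ its other decoded transmissions, and $N_i^{\rm c}$ its revealed transmissions in collisions. For $\varepsilon<1$, set

$$
R_0=\ln(1/\varepsilon),\qquad Z_i=U_i+R_0N_i^0+(R_0+1)N_i^{\rm c}.
$$

The last two terms account for signaling.

### B. Freshness Requires Unpredictability

**Lemma 1.** *Let $\Pi$ be a unit-rate Poisson process on $(0,\infty)$, and let $z_0\in[0,\infty]$. Let $z(t)$ be the time since the last point of $\Pi$, or $z_0+t$ if there is none. Let $\tau$ be a stopping time of $\Pi$ with values in $\{t_1,\dots,t_m,\infty\}$, where $0<t_1<\dots<t_m$. Put $S_j=\Pr(\tau\ge t_j)$ and $q_j=\Pr(\tau=t_j\mid\tau\ge t_j)$. Then, for every $R\ge0$,*

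$$
\mathbb E[z(\tau)\wedge R;\ \tau<\infty]+\sum_{j=1}^mS_j\psi(q_j)\ \ge\ (1-e^{-R})\Pr(\tau<\infty)-1\{z_0<\infty\}.
$$

*Proof.* See Appendix A. ∎

*Remark 1.* Take an initially empty buffer ($z_0=\infty$), a finite $\tau$, and large $R$. The lemma then says that staleness, in units of the mean interarrival time, and unpredictability add up to at least about one. Polling at a late fixed time puts the whole unit in the first term. Transmitting upon arrival puts it in the second.

Applying Lemma 1 between consecutive revealed transmissions gives the next bound. The sum $\sum_{\rm use}$ runs over the slots $k\le n$ in which source $i$ makes a useful transmission.

**Lemma 2.** *For $0\le R\le R_0$,*

$$
\mathbb E\sum\nolimits_{\rm use}\Big(\frac{\tilde w_i(k)}{u_i}\wedge R\Big)\ \ge\ (1-e^{-R})\,\mathbb E[N_i]-\mathbb E[Z_i].
$$

*Proof.* See Appendix B. ∎

### C. Unpredictability Consumes Capacity

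**Lemma 3.** *As $K\to\infty$, $\varepsilon\sim\sqrt{\ln K/K}$. For all sufficiently large $K$,*

$$
\sum_{i=1}^M\mathbb E[N_i+\varepsilon Z_i]\le n(K+c\ln K).
$$

*Proof.* See Appendix C. Unpredictability forces variance in the number of transmitters. A slot must then be underfilled by about $\sqrt{\ln K}$ standard deviations to keep collisions rare. ∎

### D. The Single-Source Problem

The next lemma is a continuous-time form of the decoupled problem of [5]. It keeps track of the age of each delivered packet.

**Lemma 4.** *Under any causal policy, centralized or not, and for every $T\ge0$,*

$$
\mathbb E\int_0^n\tilde h_i\,dt+\mathbb E\sum\nolimits_{\rm use}\Big(u_iT+\tfrac12\big((T-\tilde w_i(k))^+\big)^2\Big)\ \ge\ n(u_i+T)-(u_i+T)^2 .
$$

Lemmas 2 and 4 together produce the function $V$.

**Proposition 1.** *Suppose $\varepsilon\le1/4$. Let $s\ge0$, $\lambda=s^2/2$, $u=u_i$ and $V=V(u,s)$. There are numbers $\alpha\in[0,\varepsilon\lambda]$ and $\xi\in[0,9\varepsilon^2(u^2+s^2)]$, depending only on $u,s,\varepsilon$, such that*

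$$
\mathbb E\int_0^n\tilde h_i\,dt+(\lambda+\xi)\,\mathbb E[N_i]+\alpha\,\mathbb E[Z_i]\ \ge\ nV-V^2. \tag{6}
$$

*If $2u\le\varepsilon s$, then also $\alpha\le us$ and $\xi\le2\varepsilon us$.*

Appendix D proves Lemma 4 and Proposition 1.

*Proof of Theorem 1.* Let $s$ attain (2). Each useful transmission needs a new Poisson point, so $\mathbb E[N_i]\le n/u_i$. Hence

$$
\xi\,\mathbb E[N_i]\le9\varepsilon^2u_in+18\varepsilon^2\lambda\,\mathbb E[N_i].
$$

Since $u_i\le V(u_i,s)$, inequality (6) gives

$$
\mathbb E\int_0^n\tilde h_i\,dt+(1+18\varepsilon^2)\lambda\,\mathbb E[N_i+\varepsilon Z_i]\ge(1-9\varepsilon^2)\,nV(u_i,s)-V(u_i,s)^2 .
$$

Sum over $i$, apply Lemma 3 and (5), average over the seeds, and let $n\to\infty$. Using $V(u_i,s)\ge V(1/\theta_i,s)-1$, we obtain

$$
\Delta^\pi\ge(1-9\varepsilon^2)\bar V-(1+18\varepsilon^2)\Big(1+\frac{c\ln K}K\Big)\frac{Ks^2}{2M}-\frac32 .
$$

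The theorem follows from (4) and $\varepsilon^2=O(\ln K/K)$. ∎

## IV. Centralized Scheduling

As a benchmark, consider a scheduler that sees all arrivals so far and selects up to $K$ sources per slot. The following limit is the one suggested by the decoupled problem of [5].

**Proposition 2.** *Fix $K$. Let $\theta_i=\theta$ for all $i$, and let $M\theta/K\to\eta\in(0,\infty]$ as $M\to\infty$. The optimal centralized normalized age converges to*

$$
J_{\rm cen}(\eta)=\begin{cases}1/\eta,&\eta\le1,\\[2pt] \frac12+\frac1{2\eta^2},&\eta>1.\end{cases}
$$

*Proof.* See Appendix F. ∎

## V. Decentralized Age-Based Policies

### A. Thinning the Slow Sources and Polling the Fast Ones

The second term of (1) is the smaller one exactly when $\varepsilon s>2u$. This determines which sources should be polled.

Fix $\gamma\in(0,1/2)$. Let $s$ attain (2) with $K$ replaced by $(1-\gamma)K$ in the last term, and put $V_i=V(1/\theta_i,s)$. Source $i$ is *polled* if $\varepsilon s\theta_i>2$ and *thinned* if $\varepsilon s\theta_i<2$. Appendix E assigns the ties. Put

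$$
\rho_1=\sum_{i\text{ polled}}\frac1{Ks},\qquad\rho_2=\sum_{i\text{ thinned}}\frac1{GV_i}.
$$

Let $\mu$ attain $G$, and let $f=\Pr(\mathrm{Poisson}(\mu)\ge K)$, so that $G=\mu(1-f)$. Define $f_1\in(f,1)$ by $1-f=(1+\gamma/4)(1-f_1)$, and choose $j_0$ with $f_1^{j_0}\le\gamma^4/2$.

**Algorithm 1.** A thinned source *marks* a packet if it is generated more than $\lceil V_i-1/\theta_i\rceil$ slots after the previous marked packet. The packet of slot $0$ is marked. Time is divided into frames of $L$ slots, each used as follows.

1. *Polling.* In $\lceil\rho_1L\rceil$ slots, the polled sources continue a round robin in fixed groups of at most $K$.
2. *Contention.* The sources that marked a packet in the previous frame contend in rounds $j=0,\dots,j_0-1$. Round $j$ has $\lceil n_j/\mu\rceil$ slots, where $n_j=(\rho_2+\gamma/4)GLf_1^j$. Each contender not yet decoded transmits in one uniformly chosen slot of the round.
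3. *Backup.* In the remaining slots, all sources continue a second round robin in fixed groups of at most $K$.

Marking is the age-gain thinning of [1], with the gain measured from the previous marked packet. This makes the marks of different sources independent. A source needs no feedback other than whether its own transmission was decoded.

**Theorem 2.** *For every $K\ge1$ and $\gamma\in(0,1/2)$, there are $L$ and $M_0$, depending only on $K$ and $\gamma$, such that Algorithm 1 has average age at most $(1+10\gamma)\Delta^\circ$ for all $M\ge M_0$ and all $\theta_1,\dots,\theta_M\in(0,1)$.*

*Proof.* See Appendix E. ∎

By Theorems 1 and 2, for $K\ge K_0$ and $M$ large enough in terms of $K$,

$$
\Delta^*=\big(1+O(\ln K/K)\big)\,\Delta^\circ\quad\text{uniformly in the arrival rates.}
$$

### B. Identical Sources

Define

$$
J_{\rm th}(\eta)=\begin{cases}1/\eta,&\eta\le C,\\[2pt]\frac1{2C}+\frac C{2\eta^2},&\eta>C,\end{cases}\qquad J_{\rm RR}(\eta)=\frac12+\frac1\eta .
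$$

**Theorem 3.** *Fix $K\ge K_0$. Let $\theta_i=\theta$ for all $i$, and let $M\theta/K\to\eta\in(0,\infty]$. With $J^\circ=\min\{J_{\rm th}(\eta),J_{\rm RR}(\eta)\}$,*

$$
J^\circ-c\,\varepsilon\min\{\varepsilon,1/\eta\}\ \le\ \liminf_{M\to\infty}J^*\ \le\ \limsup_{M\to\infty}J^*\ \le\ J^\circ .
$$

**Corollary 1.** *Under the same assumptions, if $2\le\eta<\infty$, every limit point of $J^*$ equals*

$$
J_{\rm cen}(\eta)+(1+O(\varepsilon))\min\Big\{\frac\varepsilon2\Big(1-\frac1{\eta^2}\Big),\ \frac1\eta\Big\}.
$$

Both statements are proved in Appendix G.

*Remark 2.* The two schemes exchange places at $\eta\sim2/\varepsilon\sim2\sqrt{K/\ln K}$. Below this load, thinning with ALOHA is within $O(\varepsilon^2)$ of the best decentralized policy. Collision resolution, reservation and timestamp feedback therefore cannot change the leading term of its gap to centralized scheduling when $\eta\ge2$.

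## VI. Conclusion and Future Research

For a receiver that decodes up to $K$ packets, with $K$ large, we determined the minimum decentralized age of a large network up to a relative error $O(\ln K/K)$, for arbitrary Bernoulli arrival rates. Each delivery must be stale or unpredictable, and unpredictability carries the same surcharge as slotted ALOHA. To this accuracy, each source should simply pay the cheaper of the two costs.

Lemmas 1 and 4 do not depend on the channel. Extending the converse to small $K$ or to fading would require a new form of Lemma 3 and, for small $K$, control of the error term in Proposition 1. It also remains to find the term of order $\varepsilon^2$, and an analogue of Lemma 1 for estimation error.

## Appendix A. Proof of Lemma 1

For a finite measure $\pi$ on $[0,\infty]$, define

$$
D(\pi)=\sup_{0\le y\le R}\int\big(1-e^{-y}-z\wedge y\big)\,\pi(dz)\ \ge0 .
$$

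It measures how much fresher $\pi$ is than the exponential law. We follow the law of $z(t)$ restricted to the event that $\tau$ has not yet occurred. Initially $D\le1$, and $D=0$ if $z_0=\infty$.

**Part 1: Waiting does not increase $D$.** Let time $d$ pass, taking $z$ to $z'$. If $y\le d$, then $\mathbb E[z'\wedge y\mid z]=1-e^{-y}$. If $y>d$, then

$$
1-e^{-y}-\mathbb E[z'\wedge y\mid z]=e^{-d}\big(1-e^{-(y-d)}-z\wedge(y-d)\big).
$$

The event $\{\tau>t_j\}$ is independent of the points after $t_j$, so the claim follows.

**Part 2: The effect of stopping.** Let $\pi$ have mass $S$, and remove a part $\nu\le\pi$ of mass $Sq$. Given $y\in[0,R]$, put $y'=\min\{y-\ln(1-q),R\}$. Since $z\wedge y\ge z\wedge y'-(y'-y)$,

$$
\begin{aligned}
\int(1-e^{-y}-z\wedge y)\,d(\pi-\nu)
&\le S(1-q)(1-e^{-y}+y'-y)-\int z\wedge y'\,d\pi+\int z\wedge R\,d\nu\\
&\le D(\pi)+\int z\wedge R\,d\nu+S\big[-q+(1-q)(y'-y)+e^{-y'}-(1-q)e^{-y}\big].
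\end{aligned}
$$

We have $(1-q)(y'-y)\le\psi(q)$. The difference $e^{-y'}-(1-q)e^{-y}$ is zero if $y'<R$, and at most $qe^{-R}$ if $y'=R$. Hence

$$
D(\pi-\nu)\le D(\pi)+\int z\wedge R\,d\nu+S\psi(q)-(1-e^{-R})Sq .
$$

Apply this at $t_1,\dots,t_m$, use Part 1 in between, and sum. The final value of $D$ is nonnegative, which proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Condition on $\Pi_{-i}=(\Pi_j)_{j\ne i}$. An *episode* begins at time $0$ and at each revealed transmission of source $i$. Consider an episode that begins at $k_0$, and condition also on $\Pi_i\cap(0,k_0]$. Since $k_0$ is a stopping time, the rest of $\Pi_i$ is a fresh Poisson process. Let $\tau$ be the next revealed transmission of source $i$, with $\tau=\infty$ if there is none by slot $n$.

Before $\tau$, every announcement about source $i$ is a zero. On $\{\tau\ge k\}$, all announcements before slot $k$ are therefore fixed by the conditioning, and so are $I_i(k)$ and $p_i(k)$. Conversely, those announcements determine $k_0$, $\Pi_i\cap(0,k_0]$, and the event $\{\tau\ge k\}$. The hazard of $\tau$ at $k$ is thus

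$$
I_i(k)\Pr(X_i(k)=1\mid\mathcal G_k,\Pi_{-i})=I_i(k)\,p_i(k),
$$

by conditional independence.

Apply Lemma 1 with time measured in units of $u_i$. Take $z_0=\tilde w_i(k_0)/u_i$ if the episode begins with a collision, and $z_0=\infty$ otherwise. The sum $\sum_jS_j\psi(q_j)$ is the expected contribution of the episode to $U_i$. If the transmission at $\tau$ is useful, its value of $z$ is $\tilde w_i(\tau)/u_i$. For any other transmission, use $z\wedge R\le R$.

At most $N_i^{\rm c}$ episodes have $z_0<\infty$. Summing over episodes and taking expectations gives

$$
\mathbb E\sum\nolimits_{\rm use}\Big(\frac{\tilde w_i(k)}{u_i}\wedge R\Big)+R\,\mathbb E[N_i^0+N_i^{\rm c}]+\mathbb E[U_i]\ge(1-e^{-R})\,\mathbb E[N_i]-\mathbb E[N_i^{\rm c}].
$$

Since $R\le R_0$, the lemma follows. ∎

## Appendix C. Proof of Lemma 3

Write $\ell=\ln K$, and let $\varphi$ and $Q$ be the standard normal density and upper tail. Throughout, $K$ is large.

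We use the following Cramér estimate [18, Theorems 2.1 and 2.2]. There are absolute constants $a_0,c>0$ such that, if $Y$ is a sum of independent Bernoulli variables with mean $m$ and variance $\sigma^2\ge4$, then

$$
\Big|\ln\frac{\Pr(Y>m+x\sigma)}{Q(x)}\Big|\le c\,\frac{x^3+(1+x)\ln\sigma}{\sigma},\qquad0\le x\le a_0\sigma . \tag{7}
$$

It extends to Poisson variables by taking limits. We also use the following consequence of Jensen's inequality, valid for any $Y\ge0$ with mean $m$:

$$
K-\mathbb E[Y;\,Y\le K]\ge(K-m)^++K\Pr(Y>K). \tag{8}
$$

**Part 1: The size of $\varepsilon$.** Put

$$
K'=K-2\ell^{3/2}\sqrt K,\qquad F=\min_{x\ge0}\{x\sqrt K+K'Q(x)\}.
$$

The minimizer $x_0$ solves $K'\varphi(x_0)=\sqrt K$. Thus $x_0\sim\sqrt\ell$, $Q(x_0)\le\varphi(x_0)/x_0=O(1/\sqrt{K\ell})$, and $F\sim\sqrt{K\ell}$.

Take $\mu=K-1-x_0\sqrt K$ in the definition of $G$. By (7),

$$
K-G\le1+x_0\sqrt K+KQ(x_0)\big(1+O(\ell^{3/2}/\sqrt K)\big)=F+O(\ell).
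$$

It follows that $\varepsilon\le(1+o(1))\sqrt{\ell/K}$ and

$$
\varepsilon K=(1+\varepsilon)(K-G)\le F+O(\ell). \tag{9}
$$

For the reverse bound, fix $b\in(0,1)$ and apply (8) to the Poisson variable whose mean $\mu$ attains $G$. If $\mu\le K-b\sqrt{K\ell}$, the first term on the right is at least $b\sqrt{K\ell}$. Otherwise, (7) and monotonicity in $\mu$ show that the second term is at least $K^{1-b^2/2-o(1)}$, which is larger. Hence $\varepsilon\sim\sqrt{\ell/K}$. In particular,

$$
\varepsilon\sqrt K\le2\sqrt\ell,\qquad\varepsilon R_0\le1,\qquad\varepsilon(R_0+1)(K+1)\le K-K'. \tag{10}
$$

**Part 2: Reduction to one slot.** Fix a slot $k$, condition on $\mathcal G_k$, and drop $k$ from the notation. Let $Y=\sum_iX_i$ have mean $m$ and variance $\sigma^2\le m$. Put $H=\sum_i\mathbb E[I_i]\psi(p_i)$.

A collision has exactly $K+1$ revealed transmissions. By (8) and (10), the expected contribution of the slot to $\sum_i(N_i+\varepsilon Z_i)$ is at most

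$$
\mathbb E[Y;\,Y\le K]+\varepsilon H+(K-K')\Pr(Y>K)\le K+\varepsilon H-W,
$$

where $W=(K-m)^++K'\Pr(Y>K)$. It remains to show that $W\ge\varepsilon H-O(\ell)$.

We have $\psi(p)\le p\sqrt{1-p}$. Indeed, with $1-p=e^{-x}$, this reads $x\le2\sinh(x/2)$. Independence of $I_i$ and $X_i$, and the Cauchy–Schwarz inequality, now give

$$
H\le\sum_i\mathbb E[I_iX_i]\le K+1,\qquad H\le\sum_ip_i\sqrt{1-p_i}\le\sigma\sqrt m .
$$

**Part 3: Four cases.** Put $\sigma_0=2\sqrt\ell/a_0$.

1. If $m\ge2K$, Chebyshev's inequality gives $\Pr(Y>K)\ge1-2/K$. Then $W\ge K/4\ge\varepsilon H$.
2. If $m<2K$ and $\sigma<\sigma_0$, then $\varepsilon H\le\varepsilon\sigma_0\sqrt{2K}=O(\ell)$.
3. If $K\le m<2K$ and $\sigma\ge\sigma_0$, then (7) with $x=0$ gives $\Pr(Y>K)\ge1/3$. Again $W\ge K/4\ge\varepsilon H$.
4. Let $m<K$ and $\sigma\ge\sigma_0$. Then $\sigma\le\sqrt K$ and $\varepsilon H\le\varepsilon\sigma\sqrt K$. Put $x=(K-m)/\sigma$. If $x>2\sqrt\ell$, then $W\ge x\sigma\ge\varepsilon H$ by (10).

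Only Case 4 with $x\le2\sqrt\ell$ remains. There the right side of (7) is at most $c(1+x)\ell/\sigma$. Since $(-\ln Q)'(y)\ge(1+y)/3$ for $y\ge0$, we get $\Pr(Y>K)\ge Q(x+d)$ for some $0\le d=O(\ell/\sigma)$. Therefore

$$
W\ge(x+d)\sigma+K'Q(x+d)-O(\ell)\ge\frac\sigma{\sqrt K}F-O(\ell)\ge\varepsilon\sigma\sqrt K-O(\ell),
$$

where the last step uses (9). Summing over slots completes the proof. ∎

## Appendix D. Proofs of Lemma 4 and Proposition 1

We drop the index $i$ and the tildes.

**Part 1: Proof of Lemma 4.** Let $\delta=h-w$ be the age-gain, and put

$$
\Phi=u(\delta\wedge T)-\tfrac12\big((T-h)^+\big)^2\in[-T^2/2,\ uT].
$$

Between events, $\Phi$ grows at rate $(T-h)^+$. Arrivals occur at rate $1/u$ and change $\delta$ to $h$. Apart from deliveries, the drift of $\Phi$ is therefore

$$
(T-h)^++h\wedge T-\delta\wedge T\ \ge\ T-\delta .
$$

A useful transmission changes $(h,\delta)$ to $(w,0)$ and lowers $\Phi$ by at most $uT+\frac12((T-w)^+)^2$. Other transmissions change nothing. Thus

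$$
\mathbb E\int_0^n\delta\,dt+\mathbb E\sum\nolimits_{\rm use}\Big(uT+\tfrac12((T-w)^+)^2\Big)\ge nT-uT-\tfrac12T^2 .
$$

Adding $\mathbb E\int_0^nw\,dt=\int_0^nu(1-e^{-t/u})\,dt\ge nu-u^2$ proves Lemma 4.

**Part 2: Reduction of Proposition 1.** For $s=0$, use Lemma 4 with $T=0$ and take $\alpha=\xi=0$. Let $s>0$, and put $T=V-u$ and $\beta=\min\{\varepsilon\lambda,us\}$. By (1), $V^2=u^2+s^2+2\beta$. Hence

$$
uT+\tfrac12T^2=\lambda+\beta,\qquad s-u\le T\le s,\qquad T\ge\frac{s^2}{s+2u}. \tag{11}
$$

The summand in Lemma 4 equals $\lambda+\beta-g(w)$, where

$$
g(w)=\int_0^T(w\wedge y)\,dy\ \ge\ \frac T2\,(w\wedge T).
$$

We will construct a measure $\Gamma$ on $[0,R_0]$, of total mass $\alpha$, such that

$$
\int\Big(\frac wu\wedge R\Big)\Gamma(dR)\le g(w)\quad\text{for all }w\ge0,\qquad\int(1-e^{-R})\,\Gamma(dR)\ge\beta-\xi . \tag{12}
$$

Integrating Lemma 2 against $\Gamma$ then gives

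$$
\mathbb E\sum\nolimits_{\rm use}g(w)\ge(\beta-\xi)\,\mathbb E[N]-\alpha\,\mathbb E[Z].
$$

Substituting this in Lemma 4 yields (6).

**Part 3: Construction of $\Gamma$.** Suppose first that $u\ge2\varepsilon s$. Put mass $\alpha=\varepsilon\lambda\ge\beta$ at $R=\min\{R_0,T^2/(2\alpha)\}$.

Since $\varepsilon\le1/4$, we have $u\ge\varepsilon(s+2u)$, so (11) gives $\alpha/u\le T/2$. Also $\alpha R\le T^2/2$. These two bounds prove the first condition in (12). The second holds with

$$
\xi=\alpha e^{-R}\le\alpha\Big(\varepsilon+\frac{2\alpha}{T^2}\Big)\le\frac{\varepsilon^2}2\big(s^2+(s+2u)^2\big)\le4\varepsilon^2(u^2+s^2).
$$

Now suppose that $u<2\varepsilon s$. Put $\alpha=\min\{\varepsilon\lambda,uT\}$. By (11), $\beta-u^2\le\alpha\le us$. Let $\Gamma$ be the image of the measure $(\alpha/T)\,dy$ on $[0,T]$ under the map $y\mapsto(y/u)\wedge R_0$.

The first condition in (12) holds because $\alpha/T\le u$. Moreover,

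$$
\int e^{-R}\,\Gamma(dR)\le\frac\alpha T\int_0^T(e^{-y/u}+\varepsilon)\,dy\le u^2+\varepsilon\alpha .
$$

The second condition therefore holds with $\xi=2u^2+\varepsilon\alpha\le9\varepsilon^2s^2$. If $2u\le\varepsilon s$, this $\xi$ is at most $2\varepsilon us$. ∎

## Appendix E. Proof of Theorem 2

In this appendix $u_i=1/\theta_i$, $\kappa=(1-\gamma)K$ and $\lambda=s^2/2$. Let $\Delta_\kappa$ be the value of (2) with $\kappa$ in the last term. By (3) with $t=1-\gamma$,

$$
\Delta_\kappa\le\Delta^\circ/(1-\gamma)\le(1+2\gamma)\Delta^\circ .
$$

**Part 1: The allocation fits in a frame.** As functions of $\lambda$, the two terms of (1) are concave. The slope of the term in use is $r_i=(1+\varepsilon)/V_i$ for a thinned source and $r_i=1/s$ for a polled source. At a tie, the first slope exceeds the second by a positive amount of at most $\varepsilon/s$.

If $s=0$, all sources are thinned, and optimality gives $\sum_ir_i\le\kappa$. If $s>0$, optimality gives $\sum_ir_i\le\kappa$ when all ties are polled and $\sum_ir_i\ge\kappa$ when all ties are thinned. Start with all ties polled, and switch them one at a time as long as the sum stays at most $\kappa$. In both cases,

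$$
\sum_ir_i\le\kappa,\qquad\lambda\Big(\kappa-\sum_ir_i\Big)\le\frac{\varepsilon s}2 .
$$

In particular, $\rho_1+\rho_2=\sum_ir_i/K\le1-\gamma$. Contention takes at most

$$
(\rho_2+\gamma/4)(1+\gamma/4)L+j_0\le(\rho_2+\gamma/2)L+j_0
$$

slots. For large $L$, at least $\gamma L/3$ slots remain for backup. The backup turns of a source are then at most $B=3M/(\gamma K)+L$ slots apart.

Put $a_i=V_i-\lambda r_i$. This equals $u_i+s/2$ for a polled source and $V_i/2+u_i^2/(2V_i)$ for a thinned source. The argument for (4) gives $s\le2\Delta_\kappa$, so

$$
\frac1M\sum_ia_i=\Delta_\kappa+\frac\lambda M\Big(\kappa-\sum_ir_i\Big)\le\Big(1+\frac\varepsilon M\Big)\Delta_\kappa . \tag{13}
$$

**Part 2: Contention rarely fails.** The marks of a thinned source form an aperiodic renewal process. Its spacing has mean in $[V_i,V_i+1]$ and variance at most $u_i^2$. These processes are independent across sources.

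Fix a source $i$ and condition on its arrivals. The number of other contenders in a frame is a sum of independent indicators. By the renewal theorem, its mean is at most $\rho_2GL+1$ in all late frames. By Chebyshev's inequality, there are at most $n_0$ contenders in total with probability $1-o(1)$. Here and in the next paragraph, $o(1)$ refers to $L\to\infty$ and is uniform in $M$ and the rates.

Suppose at most $n_j$ contenders enter round $j$. By the Poisson limit of the binomial law, each fails with probability at most $f+o(1)$. Changing one slot choice changes the number of failures by at most $2(K+1)$. By the Efron–Stein inequality, that number has variance at most $2(K+1)^2n_j$. Since $f<f_1$, at most $n_{j+1}$ contenders remain with probability $1-o(1)$.

A given contender thus fails in all rounds with probability at most $f_1^{j_0}+o(1)$. Fix $L$ so that this is less than $\gamma^4$.

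**Part 3: The ages.** The turns of a polled source are deterministic and at most $s+L$ slots apart, and $\mathbb E[w_i(k)]\le u_i$. Its average age is at most $a_i+L$.

For a thinned source, let $b_i(k)$ be the time since its last mark. By the renewal reward theorem, the long-run average of $\mathbb E[b_i(k)]$ is at most $a_i+1/2$. Given a slot $k$, let $k'$ be the last slot of the frame two before that of $k$. If the contention triggered by the last mark up to $k'$ succeeded, then $h_i(k)\le b_i(k')+2L$. By Part 2, this contention fails with probability at most $\gamma^4$ for large $k$.

In every case $h_i(k)\le B+w_i(k'')$, where $k''$ is the last backup turn before $k$, and $\mathbb E[w_i(k'')^2]\le2u_i^2$. By the Cauchy–Schwarz inequality, the average age of the source is at most

$$
a_i+\tfrac12+2L+\gamma^2(B+2u_i).
$$

Average over the sources and use (3) and (13). The age of Algorithm 1 is at most

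$$
(1+\varepsilon/M)(1+2\gamma)\Delta^\circ+7\gamma\Delta^\circ+4L .
$$

Since $\Delta^\circ\ge M/(2K)$, this is at most $(1+10\gamma)\Delta^\circ$ once $M\ge M_0(K,\gamma)$. ∎

## Appendix F. Proof of Proposition 2

Let $u=-1/\ln(1-\theta)$, and apply Lemma 4 with $T=\sqrt{u^2+s^2}-u$. Each summand is at most $s^2/2$, and there are at most $nK$ useful transmissions in total. By (5), the centralized age is at least

$$
\sqrt{u^2+s^2}-\frac{Ks^2}{2M}-\frac12 .
$$

Maximizing over $s$ and dividing by $M/K$ gives $J_{\rm cen}(\eta)$ in the limit.

For achievability, run Algorithm 1 with $G=K$ and $\varepsilon=0$. Replace the contention rounds by $\lceil n_0/K\rceil$ slots in which the scheduler serves the contenders $K$ at a time. A contender can now fail only if there are more than $n_0$ of them, and the rest of Appendix E is unchanged. The normalized value of (2) with $\varepsilon=0$ converges to $J_{\rm cen}(\eta)$. ∎

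## Appendix G. Proofs of Theorem 3 and Corollary 1

**Part 1: Evaluating (2).** By homogeneity, $K\Delta^\circ/M$ converges to

$$
J'=\max_{s\ge0}\{V(1/\eta,s)-s^2/2\}.
$$

With only the first term of (1), the maximum is $J_{\rm th}$, attained at $s_1^2=(1/C-C/\eta^2)^+$. With only the second, it is $J_{\rm RR}$, attained at $s=1$. Thus $J'\le J^\circ$, and Theorem 2 gives the upper bound.

If $1/\eta\ge\varepsilon$, then $\varepsilon s_1\le2/\eta$. The first term of (1) is then the smaller one at $s_1$, and $J'=J_{\rm th}$. If $1/\eta<\varepsilon$, take $s=1$ and note that

$$
\sqrt{1+\varepsilon}-\tfrac12\ge\tfrac12+\tfrac\varepsilon2-\tfrac{\varepsilon^2}8\ge J_{\rm th}-\varepsilon^2 .
$$

In both cases $J'\ge J^\circ-\varepsilon^2$.

**Part 2: Loads $\eta\le2/\varepsilon$.** If $\eta\le C$, the bound $h_i(k+1)\ge w_i(k)+1$ gives $\liminf J^*\ge1/\eta=J^\circ$. If $C<\eta\le2/\varepsilon$, then $J^\circ\le1/C\le2$. Theorem 1 and Lemma 3 give $\liminf J^*\ge J^\circ-O(\varepsilon^2)$. This suffices because $\min\{\varepsilon,1/\eta\}\ge\varepsilon/2$.

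**Part 3: Loads $\eta>2/\varepsilon$.** Apply Proposition 1 with $s=M/K$ and $u=-1/\ln(1-\theta)$. For large $M$ we have $2u\le\varepsilon s$, so $V=u+s$.

Combine Lemma 3 and the bound $\sum_iN_i\le nK$, with weights $\alpha/\varepsilon$ and $\lambda+\xi-\alpha/\varepsilon\ge0$ respectively. This gives

$$
\sum_i\mathbb E[(\lambda+\xi)N_i+\alpha Z_i]\le n\Big((\lambda+\xi)K+\frac{c\,\alpha\ln K}\varepsilon\Big).
$$

Now use (5), (6), $\alpha\le us$ and $\xi\le2\varepsilon us$:

$$
\Delta^*\ge u+\frac s2-2\varepsilon u-\frac{c\,u\ln K}{\varepsilon K}-\frac12\ \ge\ \frac M{2K}+\frac{1-c\varepsilon}\theta-2 .
$$

Hence $\liminf J^*\ge J_{\rm RR}-c\varepsilon/\eta$, which completes the proof of Theorem 3.

**Part 4: The corollary.** For $\eta\ge2$,

$$
J_{\rm th}-J_{\rm cen}=\frac\varepsilon2\Big(1-\frac C{\eta^2}\Big),\qquad J_{\rm RR}-J_{\rm cen}=\frac1\eta\Big(1-\frac1{2\eta}\Big).
$$

The first difference equals $(1+O(\varepsilon))\frac\varepsilon2(1-\eta^{-2})$. The second can be the smaller one only if $\eta>1/\varepsilon$, and then it equals $(1+O(\varepsilon))/\eta$. Their minimum is at least $\frac38\min\{\varepsilon,1/\eta\}$, so the error in Theorem 3 is an $O(\varepsilon)$ fraction of it. ∎
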